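# How Much Heteroskedasticity Can the Subset Anderson–Rubin Test Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subset Anderson–Rubin (AR) test based on the continuous updating criterion, for $d$ moment conditions that are affine in $d_\gamma$ nuisance parameters of arbitrary identification strength. The $\chi^2_{d-d_\gamma}$ critical value is known to be uniformly valid when the joint covariance matrix of the moments and their Jacobian is asymptotically a Kronecker product, and it can fail otherwise. We ask how large a departure the test tolerates. Suppose the covariance matrix lies between a Kronecker product and $\kappa$ times that product. We show that the asymptotic size is exactly correct for all $\kappa$ up to an explicit bound greater than one. The largest tolerable value $\kappa^*$ satisfies $\kappa^*-\sqrt{\kappa^*}\sim\sqrt{(d-d_\gamma)/d_\gamma}$ as $d_\gamma$ grows, uniformly in $d$. Any fixed amount of heteroskedasticity and serial correlation is therefore harmless given enough overidentifying restrictions. For instrumental variables with independent observations, there is a tolerance that depends on neither dimension.

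*JEL classification codes:* C12, C26, C32, C36.

## 1 Introduction

We determine how much heteroskedasticity and dependence the subset AR test can absorb without any loss of size control. The statistic is the minimum over the nuisance parameters of the criterion of the continuous updating estimator (CUE). The critical value is the conventional chi-square quantile, with one degree of freedom removed for each nuisance parameter. The moments are affine in these parameters, which may be strongly, weakly, partially or not at all identified. Our conditions involve only a covariance matrix that can be estimated whatever the strength of identification.

The test goes back to Anderson and Rubin (1949), and its CUE version to Stock and Wright (2000). Keeping all degrees of freedom gives the projection test of Dufour and Taamouti (2005), which is always valid but conservative. Guggenberger, Kleibergen, Mavroeidis and Chen (2012), GKMC12, justify the reduced degrees of freedom under homoskedasticity. Guggenberger, Kleibergen and Mavroeidis (2019) and Hoekstra and Windmeijer (2026) obtain more powerful conditional versions in that setting. Guggenberger, Kleibergen and Mavroeidis (2024), GKM24, allow covariance matrices whose distance from a Kronecker product vanishes with the sample size. Lee (2014) reports over-rejection in a non-Kronecker example. For general covariance matrices, the available tools are two-step procedures (Chaudhuri and Zivot, 2011; Andrews, 2017) and the projection critical value (see Moreira, Newey and Sharifvaghefi, 2026).

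Our starting point is Inoue, Jordà and Kuersteiner (2025), IJK25. They bound the statistic by evaluating the criterion at a regularized one-step perturbation of the true nuisance parameter, and they state uniform validity with no restriction on the form of the covariance matrix. That statement is too strong: the examples behind our Theorems 3.2 and 3.3 satisfy their assumptions and over-reject. The perturbation is nevertheless the right device. When the step is not negligible, the variance of the moments grows along it, and this lowers the criterion. The gain is proportional to the number of overidentifying restrictions. The loss from a non-Kronecker covariance is proportional to the number of nuisance parameters. Comparing the two gives a validity region, and a matching example shows that the comparison is asymptotically exact. To our knowledge, uniform validity has not been established before on any set of covariance matrices with nonempty interior.

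Section 2 defines the statistic and our measure of departure from Kronecker form. Section 3 states the results and explains the argument. Section 4 discusses examples and implementation, Section 5 evaluates the bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Test Statistics

Write $m=d_\gamma\ge1$ and $q=d-m\geq1$. Under $H_0:\beta=\beta_{n,0}$, the moment functions are
$$g_t(\beta_{n,0},\gamma)=U_t\,a(\gamma),\qquad a(\gamma)=(1,-\gamma')',$$
where $U_t$ is a random $d\times(m+1)$ matrix. The dependence on $\beta$ is unrestricted. Let $Y_n=n^{-1/2}\sum_{t=1}^nU_t$ and $M_n=E[Y_n]$. As in IJK25, the null requires only that $M_na(\gamma_{n,0})=0$ for some $\gamma_{n,0}$.

For a positive definite $\Sigma$ of order $d(m+1)$ and $a\ne0$, put
$$\Omega(a)=(a'\otimes I_d)\Sigma(a\otimes I_d),\qquad Q_\Sigma(a;Y)=a'Y'\Omega(a)^{-1}Ya,\qquad T_\Sigma(Y)=\min_{a\neq0}Q_\Sigma(a;Y).$$
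Given an estimator $\hat\Sigma_n$ of the variance of $\operatorname{vec}Y_n$, the subset AR statistic is
$$\mathrm{AR_C}=\inf_{\gamma\in\mathbb R^m}Q_{\hat\Sigma_n}(a(\gamma);Y_n)=T_{\hat\Sigma_n}(Y_n).$$
The test rejects when $\mathrm{AR_C}>c$, where $c$ is the $1-\alpha$ quantile of $\chi^2_q$. For a class $\mathscr X$ of null distributions, its asymptotic size is
$$\mathrm{AsySz}_\alpha=\limsup_{n\to\infty}\ \sup_{P\in\mathscr X}P(\mathrm{AR_C}>c).$$

The quantity $T_\Sigma(Y)$ is the squared distance, in the metric $\Sigma^{-1}$, from $Y$ to the matrices of rank at most $m$. Our results therefore also cover the continuously updated $J$ test and the Cragg and Donald (1997) test for deficient column rank.

**Definition 2.1.** The *Kronecker condition number* $\kappa(\Sigma)$ is the smallest $\kappa\ge1$ such that
$$G\otimes H\preceq\Sigma\preceq\kappa\,G\otimes H\tag{1}$$
for some positive definite $G$ of order $m+1$ and $H$ of order $d$.

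This number is continuous in $\Sigma$. It is unchanged by nonsingular transformations of the rows or columns of $Y_n$, and it equals one exactly for Kronecker products.

## 3 Theoretical Results

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The density and distribution function of $\chi^2_j$ are $f_j$ and $F_j$.

**Assumption 1.** For any sequence of distributions in $\mathscr X$, every subsequence has a further subsequence along which, for some positive definite $\Sigma$,

(i) $\operatorname{vec}(Y_n-M_n)\to_dN(0,\Sigma)$;

(ii) $\lambda_{\min}(\hat\Sigma_n-\Sigma)\ge-o_p(1)$.

No restriction is placed on the size of $M_n$ or $\gamma_{n,0}$. Part (ii) holds for consistent estimators. It is one-sided so that it also covers the uncentered kernel estimator of IJK25, which can be written as $n^{-1}(\mathbf e+\boldsymbol\mu)'\mathbf K(\mathbf e+\boldsymbol\mu)$. Here $\mathbf K\succeq0$ is the kernel matrix, and $\boldsymbol\mu$ and $\mathbf e$ stack the means of $(\operatorname{vec}U_t)'$ and the deviations from them. With $\mathbf P$ the projection on the columns of $\mathbf K^{1/2}\boldsymbol\mu$, this estimator dominates
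$$n^{-1}\mathbf e'\mathbf K\mathbf e-n^{-1}\mathbf e'\mathbf K^{1/2}\mathbf P\mathbf K^{1/2}\mathbf e.$$
The last term is $O_p(\|\mathbf K\|/n)$ if the columns of $\mathbf e$ have covariance matrices of bounded norm. Part (ii) then follows if the first term is consistent and $\|\mathbf K\|=o(n)$.

**Assumption 2.** Every limit $\Sigma$ in Assumption 1 satisfies $\kappa(\Sigma)\le\kappa$.

The settings of GKMC12 and GKM24 correspond to $\kappa=1$.

We take $0<\alpha\le0.08$. Pinelis (2021) shows that $P(\chi^2_q>q+2)$ increases in $q$, and its value at $q=1$ is $0.083$. Hence $c>q+2$ for every $q$. Define
$$\eta(\kappa)=(\kappa-\sqrt\kappa)^2,\qquad p=\frac{cf_q(c)}{\alpha},\qquad \rho_0=\frac{c}{q+2}>1,$$
and let $r$ be the smallest integer such that
$$r\ge p\quad\text{and}\quad \frac pr\,(\rho_0^r-1)\ge\frac{1-\alpha}{\alpha}.\tag{2}$$
As $q\to\infty$, the local central limit theorem shows that $p/\sqrt q$ and $\sqrt q(\rho_0-1)$ have positive finite limits. It follows that $r=O(\sqrt q)$ and $\inf_qp(\rho_0-1)>0$.

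**Theorem 3.1.** *Let Assumptions 1 and 2 hold. If*
$$\eta(\kappa)\,(m+1+r)\le q,\tag{3}$$
*then $\mathrm{AsySz}_\alpha\le\alpha$.*

The size equals $\alpha$ whenever $\mathscr X$ contains a sequence along which $\mathrm{AR_C}\to_d\chi^2_q$, as happens under the usual conditions for strong identification. For every $q$ and $m$, condition (3) allows some $\kappa>1$. For every $\kappa$ and $m$, it holds once $q$ is large enough.

The next result shows that the function $\eta$ and the ratio $q/m$ give the true boundary. Let $\kappa^*=\kappa^*(q,m,\alpha)$ be the supremum of those $\kappa$ for which Assumptions 1 and 2 imply $\mathrm{AsySz}_\alpha\le\alpha$.

**Theorem 3.2.** *(i) Suppose that*
$$\eta(\kappa)\,(m-2)>q-1+\kappa^{3/2}.\tag{4}$$
*Then there is a linear instrumental variables model, with finitely dependent Gaussian errors and a consistent $\hat\Sigma_n$, that satisfies Assumptions 1 and 2 and has $\mathrm{AsySz}_\alpha>\alpha$.*

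*(ii) There is a constant $C$, depending only on $\alpha$, such that $C^{-1}\le m\,\eta(\kappa^*)/q\le C$ for all $q\ge1$ and $m\ge3$. Moreover,*
$$\lim_{m\to\infty}\ \sup_{q\ge1}\ \left|\frac{\kappa^*-\sqrt{\kappa^*}}{\sqrt{q/m}}-1\right|=0.\tag{5}$$

The limit in (5) describes the function $\kappa^*$; dimensions are held fixed as $n\to\infty$. With twice as many moments as nuisance parameters, $\kappa^*$ tends to $(3+\sqrt5)/2\approx2.62$. With $q=1$, the tolerance $\kappa^*-1$ shrinks like $2/\sqrt m$.

In instrumental variables models this shrinkage requires dependence across observations. With independent observations, each $d\times d$ block of $\Sigma$ is symmetric (Section 4.1), and the number of nuisance parameters drops out of the bound.

**Theorem 3.3.** *(i) Let Assumptions 1 and 2 hold, and suppose that all $d\times d$ blocks of every limit $\Sigma$ are symmetric. If*
$$\kappa(\kappa-1)^2\le4\cdot9^{-1/r}\,\frac{q}{q+1+r},\tag{6}$$
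*then $\mathrm{AsySz}_\alpha\le\alpha$ for every $m$. In particular, there is a $\kappa_\alpha>1$, depending only on $\alpha$, such that the test is valid for all $d$ and $m$ when $\kappa\le\kappa_\alpha$.*

*(ii) For $q=1$ and every $m\ge3$, there is an iid linear instrumental variables model that satisfies Assumptions 1 and 2 with $\kappa=25$, has symmetric blocks, and has $\mathrm{AsySz}_\alpha>\alpha$.*

IJK25 work with a compact parameter space. Restricting the minimization can only raise the statistic, so the negative results are unaffected. The positive result changes as follows.

**Proposition 3.1.** *Let $0<\vartheta\le\pi/2$. Suppose that $\gamma$ is restricted to a set containing every $\gamma$ for which the line through $a(\gamma)$ makes an angle of at most $\vartheta$ with $a(\gamma_{n,0})$. Angles are measured in the inner product $G$ that (1) associates with the limit $\Sigma$. Then Theorem 3.1 holds with $\eta(\kappa)$ replaced by*
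$$\eta_\vartheta=(\kappa-\sqrt\kappa+\kappa\cot\vartheta)^2.$$

We now describe the argument. In the Gaussian limit, let $\xi$ be the moment vector at the true value. Let $D$ be the Jacobian with its regression on $\xi$ removed, as in Moreira (2003) and Kleibergen (2005). Given $D$, the standardized vector $\xi$ splits into a component $\zeta\sim N(0,I_m)$ along the standardized columns of $D$ and an independent remainder $\nu\sim N(0,I_q)$.

Like GKMC12 and IJK25, we take a step in $\gamma$ designed to cancel $\zeta$. IJK25 omit the step in weakly identified directions, and their Lemma 3.1(iii) asserts that the omission is negligible. That assertion equates, up to $o_p(1)$, a projection of rank $m$ with a matrix of lower rank, which is impossible. We take the step in all directions and evaluate the criterion exactly. It has the form
$$\|B\nu+b\|^2,\qquad\|B\|^2\le1-\omega,\qquad\|b\|^2\le\omega\,\eta(\kappa)\|\zeta\|^2,$$
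where $\omega$ measures the length of the step. The contraction $B$ lowers the mean by at least $\omega q$. The shift $b$ raises it by at most about $\omega\eta(\kappa)m$. Both effects carry the same factor $\omega$, which is why identification strength plays no role in (3). The following lemma turns this comparison of means into one of rejection probabilities.

**Lemma 3.1.** *Let $\nu\sim N(0,I_q)$, $0\le\omega<1$ and $\rho\ge0$. Let the matrix $B$ and the vector $b$ be nonrandom, with $\|B\|^2\le1-\omega$ and $\|b\|^2\le\omega q\rho$. Put $\pi=P(\|B\nu+b\|^2>c)$. Then*

*(i) $\pi-\alpha\le\dfrac{\alpha p}{r}\,\omega\,(\rho^r-1)$;*

*(ii) $\pi-\alpha\le\min(p\omega,1)\left\{C_\alpha\,\rho\,1\{\rho>1\}-\frac\alpha2(1-\rho)_+\right\}$, where $C_\alpha$ depends only on $\alpha$.*

Theorem 3.1 follows by averaging over $\zeta$. For Theorem 3.3 we choose the step so that it also cancels the part of the shift that lies in the column space of $D$. Symmetry of the blocks then bounds the remaining part in terms of $q$ instead of $m$.

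## 4 Examples

### 4.1 Linear Instrumental Variables

Let $y_t=x_t'\beta+w_t'\gamma+u_t$, with instruments $z_t$ treated as fixed. Then $U_t=z_t(y_t-x_t'\beta_{n,0},\,w_t')$. Suppose the observations are independent, and let $S_t$ be the covariance matrix of $(y_t-x_t'\beta_{n,0},w_t')'$. We have
$$\operatorname{Var}(\operatorname{vec}Y_n)=n^{-1}\sum_tS_t\otimes z_tz_t',$$
so all blocks are symmetric.

Assumption 2 holds if $s_tG\preceq S_t\preceq\kappa s_tG$ for some matrix $G$ and arbitrary positive scalars $s_t$. Changes in the overall scale of the errors are thus free, and only changes in the shape of $S_t$ count. For example, take six instruments, one nuisance regressor, and errors with equal variances. Their correlation may vary arbitrarily with $z_t$ between $-0.37$ and $0.37$. Then $\kappa\le1.37/0.63<2.18$, and the 5% test is valid by Table 1.

### 4.2 Local Projections

For the local projection of Jordà (2005) at horizon $h$, take $U_t=z_t(y_{t+h}-x_t\beta_{n,0},\,w_t')$. Serial correlation generally makes the blocks of the long-run covariance matrix asymmetric, so Theorem 3.1 is the relevant result. It requires neither stationarity nor homogeneity. It applies one horizon at a time. Stacking several horizons repeats entries of the Jacobian and makes $\Sigma$ singular.

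### 4.3 Implementation

Let $\bar\kappa$ be the largest value allowed by (3), and let $\hat\Sigma_n$ be consistent. Let $\hat\kappa$ be any upper bound on $\kappa(\hat\Sigma_n)$, for example the ratio of the extreme eigenvalues of $(\hat G\otimes\hat H)^{-1}\hat\Sigma_n$ for a fitted Kronecker product. Use the $\chi^2_q$ critical value if $\hat\kappa\le\bar\kappa$, and the $\chi^2_d$ critical value otherwise.

This rule is uniformly valid under Assumption 1 alone. If the limit has $\kappa(\Sigma)\le\bar\kappa$, Theorem 3.1 applies. If not, continuity of $\kappa(\cdot)$ implies that the projection test is used with probability approaching one. Unlike the selection rule of GKM24, this one needs no tuning sequence.

## 5 Numerical Values

Table 1 evaluates conditions (3), (4) and (6) at $\alpha=0.05$. No simulation is involved. Valid values are rounded down and failing values are rounded up.

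**Table 1.** Values of $\kappa$ at the 5% level.

| $q$ | $r$ | Valid, $m=1$ | Valid, $m=5$ | Valid, $m=20$ | Fails, $m=20$ | Valid for all $m$, symmetric blocks |
|---|---|---|---|---|---|---|
| 1 | 21 | 1.38 | 1.35 | 1.29 | 1.61 | 1.34 |
| 2 | 11 | 1.69 | 1.61 | 1.45 | 1.76 | 1.54 |
| 5 | 8 | 2.18 | 2.01 | 1.73 | 2.06 | 1.78 |
| 10 | 8 | 2.61 | 2.39 | 2.00 | 2.39 | 1.91 |
| 20 | 9 | 3.11 | 2.83 | 2.34 | 2.84 | 2.01 |

At $m=20$, the two bounds locate $\kappa^*$ within a factor of about $1.25$.

## 6 Conclusions

The subset AR test has exactly correct size on a fixed neighborhood of the Kronecker products, whatever the strength of identification. The width of this neighborhood is governed by the number of overidentifying restrictions per nuisance parameter, and (5) gives its sharp asymptotic form. With independent observations it does not collapse in any dimension.

Several questions remain open. Our bounds do not determine $\kappa^*$ for small $m$, and (4) gives no upper bound for $m\le2$. The constant in (6) is not claimed to be sharp. Moments that are nonlinear in $\gamma$ are not covered.

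## Appendix A: Proofs

### A.1 Preliminaries

Let $\mathcal E$ be a $d\times(m+1)$ matrix with $\operatorname{vec}\mathcal E\sim N(0,\Sigma)$. The first lemma reduces the validity statements to the Gaussian model.

**Lemma A.1.** *Let Assumption 1 hold. Suppose that $P(T_\Sigma(M+\mathcal E)>c)\le\alpha$ for every limit $\Sigma$ and every $M$ of rank at most $m$. Then $\mathrm{AsySz}_\alpha\le\alpha$.*

*Proof.* Take a sequence of distributions attaining $\mathrm{AsySz}_\alpha$, and pass to a subsequence as in Assumption 1. Part (ii) gives $\hat\Sigma_n\succeq(1-o_p(1))\Sigma$, so $\mathrm{AR_C}\le(1+o_p(1))T_\Sigma(Y_n)$.

Each $Q_\Sigma(a;\cdot)^{1/2}$ is a seminorm bounded by $\|\Sigma^{-1/2}\operatorname{vec}(\cdot)\|$. Hence $T_\Sigma^{1/2}$ is Lipschitz. By part (i) and Skorokhod's representation, for every $s>1$,
$$\mathrm{AsySz}_\alpha\le\limsup_nP\big(T_\Sigma(M_n+\mathcal E)>c/s^2\big)=\limsup_nP\big(T_\Sigma(sM_n+s\mathcal E)>c\big).$$
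The right side is at most $\alpha$ plus the total variation distance between the laws of $s\mathcal E$ and $\mathcal E$. Let $s\downarrow1$. ∎

The same proof applies when $a$ ranges only over the directions allowed in Proposition 3.1, since $sM_n$ and $M_n$ have the same null vectors.

Now let $Y=M+\mathcal E$ with $M$ of rank at most $m$, and let (1) hold. Replace $Y$ by $H^{-1/2}YG^{-1/2}O$, with $O$ orthogonal and chosen so that the true null vector becomes the first coordinate direction. This leaves $T_\Sigma$ unchanged and preserves symmetry of the blocks. It also turns $G$-angles into Euclidean angles. We may therefore assume
$$I\preceq\Sigma\preceq\kappa I,\qquad Y=[\xi,W_1,\dots,W_m],\qquad E\xi=0.$$
Write $\Omega=\operatorname{Var}(\xi)$, $\Gamma_j=\operatorname{Cov}(W_j,\xi)$ and $\Gamma(h)=\sum_jh_j\Gamma_j$.

Let $D$ have columns $W_j-\Gamma_j\Omega^{-1}\xi$. It is independent of $\xi$. Its covariance matrix is a Schur complement of $\Sigma$, and so dominates $I$. In particular, $D$ has rank $m$ almost surely. Put
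$$\Delta=(D'\Omega^{-1}D)^{-1/2},\qquad O_1=\Omega^{-1/2}D\Delta,$$
and complete $O_1$ measurably to an orthogonal matrix $[O_1,O_2]$. Then
$$\xi=\Omega^{1/2}(O_1\zeta+O_2\nu),$$
where $\zeta\sim N(0,I_m)$ and $\nu\sim N(0,I_q)$ are independent of each other and of $D$.

We also use the following consequence of the arithmetic–geometric mean inequality:
$$E(\chi^2_j)^r=\prod_{i=0}^{r-1}(j+2i)\le(j+r-1)^r.\tag{A1}$$

### A.2 Perturbation Bounds

Part (i) of the next lemma is an inequality of Kantorovich type; compare Marshall and Olkin (1990).

**Lemma A.2.** *(i) $\sum_j\Gamma_j'\Gamma_j\preceq(\sqrt\kappa-1)^2\Omega$ and $\sum_j\Gamma_j'\Gamma_j\preceq\frac14(\kappa-1)^2I$.*

*(ii) Let $a=(a_0,h')'$ be a unit vector that is a measurable function of $(D,\zeta)$, and put $\omega=\|h\|^2/\kappa$. Then $Q_\Sigma(a;Y)=\|B\nu+b\|^2$, where $B$ and $b$ are functions of $(D,\zeta)$ satisfying*
$$\|B\|^2\le1-\omega,\qquad\|b\|\le\big\|D(a_0\Delta\zeta+h)+\Gamma(h)\Omega^{-1/2}O_1\zeta\big\|.$$

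*Proof.* The matrix $(\Sigma-I)(\kappa I-\Sigma)$ is positive semidefinite. Its leading block gives
$$\sum_j\Gamma_j'\Gamma_j\preceq(\Omega-I)(\kappa I-\Omega).$$
For $x\in[1,\kappa]$, the product $(x-1)(\kappa-x)$ is at most $(\sqrt\kappa-1)^2x$ and at most $(\kappa-1)^2/4$. This proves (i).

For (ii), first fix a nonrandom unit vector $a$ and put $J=a_0I+\Gamma(h)\Omega^{-1}$. Then $Ya=J\xi+Dh$, so
$$\Omega(a)=J\Omega J'+\operatorname{Var}(Dh).$$
We have $\operatorname{Var}(Dh)\succeq\|h\|^2I$ and $I\preceq\Omega(a)\preceq\kappa I$. Therefore $J\Omega J'\preceq(1-\omega)\Omega(a)$. These matrix inequalities hold for every $a$, so they may be evaluated at a random $a$. Since $\Omega^{1/2}O_1=D\Delta$,
$$Ya=J\Omega^{1/2}O_2\nu+D(a_0\Delta\zeta+h)+\Gamma(h)\Omega^{-1/2}O_1\zeta.$$
Multiply by $\Omega(a)^{-1/2}$, whose norm is at most one, and take $B=\Omega(a)^{-1/2}J\Omega^{1/2}O_2$. ∎

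### A.3 Proof of Lemma 3.1

**Step 1.** We show that the noncentral chi-square distribution satisfies
$$P\big(\chi^2_q(\delta)>z(1+\delta/q)\big)\le1-F_q(z)\qquad\text{for all }z\ge q+2,\ \delta\ge0.\tag{A2}$$
The density ratio bound used here is a form of an inequality of Amos (1974). We include a proof.

Let $f_j^\delta(u)=\sum_i\pi_if_{j+2i}(u)$ be the noncentral density, with Poisson weights $\pi_i$ of mean $\delta/2$. Put $R_j=f^\delta_{j+2}(u)/f_j^\delta(u)$. From $uf_j(u)=jf_{j+2}(u)$ and $2i\pi_i=\delta\pi_{i-1}$ we obtain
$$uf_q^\delta=qf_{q+2}^\delta+\delta f_{q+4}^\delta,\qquad\text{that is,}\qquad R_q=\frac{u}{q+\delta R_{q+2}}.$$
Let the random index $I$ have probabilities proportional to $\pi_if_{j+2i}(u)$. The same two identities give $R_j=E[u/(j+2I)]$ and $2E[I]=\delta R_j$. By Jensen's inequality, $R_j(j+\delta R_j)\ge u$.

Now set $u=z(1+\delta/q)$, so that $u\ge q+2+\delta$. Taking $j=q+2$ yields $R_{q+2}\ge1$, and hence $R_q\le u/(q+\delta)=z/q$. The derivative in $\delta$ of the left side of (A2) is $f_{q+2}^\delta(u)-(z/q)f_q^\delta(u)$, which is therefore nonpositive. This proves (A2).

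**Step 2.** Put $\Lambda=1-\omega+\omega\rho$. We show that
$$\pi\le\alpha\Lambda^p\qquad\text{whenever }\Lambda\le\rho_0.\tag{A3}$$
Stack $B$ above $\{(1-\omega)I-B'B\}^{1/2}$. The result is $\sqrt{1-\omega}$ times a matrix with orthonormal columns. Pad $b$ with zeros and decompose it along and orthogonally to these columns. This gives
$$\|B\nu+b\|^2\le(1-\omega)\big(\|\nu+b_1\|^2+\delta_2\big),$$
where $\delta_1=\|b_1\|^2$ and $\delta_2\geq0$ satisfy $\delta_1+\delta_2\le\omega q\rho/(1-\omega)$.

Let $z=c/\Lambda$, so that $z\ge q+2$. Then
$$\frac{c}{1-\omega}-\delta_2\ \ge\ z\Big(1+\frac{\delta_1+\delta_2}{q}\Big)-\delta_2\ \ge\ z\Big(1+\frac{\delta_1}{q}\Big).$$
By (A2), $\pi\le1-F_q(c/\Lambda)$. The density of $\log\chi^2_q$ is log-concave, so $s\mapsto\log\{1-F_q(e^s)\}$ is concave. Its tangent at $s=\log c$ has slope $-p$, and (A3) follows.

**Step 3.** For (i), we claim that $\pi-\alpha\le(\alpha p/r)(\Lambda^r-1)$. If $\Lambda\le\rho_0$, this follows from (A3), because $(\Lambda^s-1)/s$ is nondecreasing in $s$. If $\Lambda>\rho_0$, it follows from (2) and $\pi\le1$. Convexity gives $\Lambda^r-1\le\omega(\rho^r-1)$, which proves (i).

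For (ii), suppose first that $\rho\le1$. By (A3), $\pi\le\alpha e^{-p\omega(1-\rho)}$. Since $1-e^{-s}\ge\frac12\min(s,1)$, we get
$$\pi-\alpha\le-\tfrac\alpha2\min(p\omega,1)(1-\rho).$$
Suppose next that $\rho>1$. If $\Lambda\le\rho_0$, then $\pi\le\min(1,\alpha e^{p(\Lambda-1)})\le\alpha+p(\Lambda-1)$. If $\Lambda>\rho_0$, then $\pi\le(\Lambda-1)/(\rho_0-1)$. Put $C_\alpha=\max\{1,\sup_q[p(\rho_0-1)]^{-1}\}$, which is finite. In both cases
$$\pi-\alpha\le\min\{1,C_\alpha p\omega(\rho-1)\}\le C_\alpha\rho\min(p\omega,1).\qquad∎$$

### A.4 Proof of Theorem 3.1 and Proposition 3.1

Theorem 3.1 is the case $\vartheta=\pi/2$, so we treat both results together. Choose the unit vector $a$ with $a_0>0$ and
$$h=-\ell\,a_0\Delta\zeta,\qquad\ell=\min\{1,\tan\vartheta/\|\Delta\zeta\|\}.$$
Its angle with the first coordinate direction is at most $\vartheta$.

If $\ell<1$, then $a_0=\|h\|\cot\vartheta$. In all cases, therefore,
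$$\|D(a_0\Delta\zeta+h)\|=(1-\ell)a_0\|\Omega^{1/2}O_1\zeta\|\le\sqrt\kappa\cot\vartheta\,\|h\|\,\|\zeta\|.$$
The Cauchy–Schwarz inequality and Lemma A.2(i) give
$$\|\Gamma(h)\Omega^{-1/2}O_1\zeta\|\le(\sqrt\kappa-1)\|h\|\,\|\zeta\|.$$
By Lemma A.2(ii), $\|b\|^2\le\omega\eta_\vartheta S$, where $S=\|\zeta\|^2$. So Lemma 3.1 applies conditionally on $(D,\zeta)$, with $\rho=\eta_\vartheta S/q$.

Both bounds in Lemma 3.1 have the form $\psi(\omega)\phi(\rho)$. Here $\phi$ is nondecreasing, and $\psi(\omega)$ is either $\omega$ or $\min(p\omega,1)$. Condition on $D$ and on $\zeta/\|\zeta\|$. Then $S\sim\chi^2_m$, and with $\tau=\|\Delta\zeta\|^2/S$ held fixed,
$$\omega=\omega(S)=\kappa^{-1}\min\Big\{\sin^2\vartheta,\ \frac{S\tau}{1+S\tau}\Big\}.$$
Thus $\psi(\omega(S))/S$ is bounded and nonincreasing in $S$.

Let $S^*\sim\chi^2_{m+2}$. The identity $sf_m(s)=mf_{m+2}(s)$ and Chebyshev's association inequality yield
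$$E\big[\psi(\omega(S))\,\phi(\eta_\vartheta S/q)\big]=mE\Big[\frac{\psi(\omega(S^*))}{S^*}\,\phi(\eta_\vartheta S^*/q)\Big]\le mE\Big[\frac{\psi(\omega(S^*))}{S^*}\Big]\,E\big[\phi(\eta_\vartheta S^*/q)\big].$$
The minimized criterion is at most $Q_\Sigma(a;Y)$. Hence the Gaussian rejection probability is at most $\alpha$ whenever
$$E\big[\phi(\eta_\vartheta\chi^2_{m+2}/q)\big]\le0\tag{A4}$$
for either choice of $\phi$.

For $\phi(\rho)=(\alpha p/r)(\rho^r-1)$, inequality (A1) shows that (A4) holds if $\eta_\vartheta(m+1+r)\le q$. Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 3.2

We need a second-order expansion of the rejection probability. Expansions of this kind are classical in nonlinear regression (Beale, 1960; Johansen, 1983). Partition
$$\mathcal E=\begin{pmatrix}\xi_1&V_1\\ \xi_2&V_2\end{pmatrix},\qquad M_\lambda=\begin{pmatrix}0&\lambda I_m\\0&0\end{pmatrix},$$
with $\xi_1\in\mathbb R^m$ and $\xi_2\in\mathbb R^q$. Let $\tilde\xi_1$ and $\tilde V_2$ be the residuals from the population regressions of $\xi_1$ and $V_2$ on $\xi_2$. Define
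$$k=\operatorname{Var}(\xi_2)^{-1/2}\tilde V_2\tilde\xi_1,\qquad\mathfrak b=\|Ek\|^2-\operatorname{tr}\operatorname{Var}(k).$$

**Lemma A.3.** *As $\lambda\to\infty$,*
$$P\big(T_\Sigma(M_\lambda+\mathcal E)>c\big)=\alpha+\lambda^{-2}\,\mathfrak b\,f_{q+2}(c)+o(\lambda^{-2}).$$

*Proof.* Use linear coordinates $(u,v)$ for $\mathcal E$. Here $v=\operatorname{Var}(\xi_2)^{-1/2}\xi_2$, and $u$ collects the standardized residuals of the other entries on $\xi_2$. Then $(u,v)$ is standard normal, and $T_\Sigma$ is a squared Euclidean distance.

Near $M_\lambda$, the matrices of rank at most $m$ are given by $\xi_2=V_2(\lambda I+V_1)^{-1}\xi_1$. By the implicit function theorem, this is a graph $v=\lambda\,\Xi(u/\lambda)$. The function $\Xi$ is smooth, does not depend on $\lambda$, and satisfies $\Xi(u)=k(u)+O(\|u\|^3)$. Write $k_i(u)=\frac12u'A_iu$ with $A_i$ symmetric. Then
$$\operatorname{tr}A_i=2Ek_i,\qquad\operatorname{tr}A_i^2=2\operatorname{Var}(k_i).$$

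Let $x(u)$ be the point on the graph, $N_1,\dots,N_q$ a smooth orthonormal normal frame, and $\mathcal S_i$ the corresponding shape operators. Points at distance of order $\log\lambda$ or more from the origin contribute $O(\lambda^{-3})$ to the probability. On the remaining region the curvature is $O(1/\lambda)$, so for large $\lambda$ the tube of radius $\sqrt c$ does not overlap itself. With $\varphi$ the standard normal density, the change of variables of Weyl (1939) gives
$$P(T_\Sigma\le c)=\int_{\|u\|\le\log\lambda}\int_{\|s\|^2\le c}\varphi\Big(x+\sum_is_iN_i\Big)\det\Big(I-\sum_is_i\mathcal S_i\Big)\,ds\,\mathrm{vol}(du)+O(\lambda^{-3}).$$
With remainders understood up to powers of $\log\lambda$,
$$\frac{\mathrm{vol}(du)}{du}=1+\frac{\sum_i\|A_iu\|^2}{2\lambda^2}+O(\lambda^{-3}),\qquad\|x\|^2=\|u\|^2+\frac{\|k\|^2}{\lambda^2}+O(\lambda^{-3}),$$
$$x'N_i=-k_i/\lambda+O(\lambda^{-2}),\qquad\mathcal S_i=A_i/\lambda+O(\lambda^{-2}).$$

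Terms that are odd in $s$ integrate to zero. The integral of $ss'\varphi(s)$ over $\|s\|^2\le c$ is $F_{q+2}(c)I_q$. Therefore $P(T_\Sigma\le c)$ equals, up to $o(\lambda^{-2})$,
$$F_q(c)+\frac{F_q(c)}{2\lambda^2}\sum_i\big\{\operatorname{tr}A_i^2-Ek_i^2\big\}+\frac{F_{q+2}(c)}{2\lambda^2}\sum_i\big\{E(k_i-\operatorname{tr}A_i)^2-\operatorname{tr}A_i^2\big\}.$$
The two sums are $-\mathfrak b$ and $\mathfrak b$. The identity $F_q-F_{q+2}=2f_{q+2}$ finishes the proof. ∎

**Proof of part (i).** Let $\epsilon,\epsilon^*\sim N(0,I_m)$ be independent. Set
$$\xi_1=\kappa^{1/4}\epsilon,\qquad\text{first row of }V_2=\big\{(\sqrt\kappa-1)\epsilon+\kappa^{1/4}\epsilon^*\big\}'.$$
Let all other entries of $\mathcal E$ be independent centered normals, independent of $(\epsilon,\epsilon^*)$. The last $q-1$ entries of $\xi_2$ have variance $\kappa$, and the rest have variance one.

Each correlated pair of entries has a covariance matrix with trace $\kappa+1$ and determinant $\kappa$. Hence $I\preceq\Sigma\preceq\kappa I$. We have
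$$k_1=\kappa^{1/4}(\sqrt\kappa-1)\|\epsilon\|^2+\kappa^{1/2}\epsilon'\epsilon^*,$$
and each other $k_i$ has mean zero and variance $m\kappa^{-1/2}$. It follows that
$$\mathfrak b=m\kappa^{-1/2}\big\{\eta(\kappa)(m-2)-\kappa^{3/2}-(q-1)\big\}.$$
This is positive under (4). By Lemma A.3, we can fix $\lambda$ such that $P(T_\Sigma(M_\lambda+\mathcal E)>c)>\alpha$.

It remains to realize this limit. Let $z_t$ cycle through $\sqrt d$ times the coordinate vectors of $\mathbb R^d$. In each block of $d$ consecutive periods, let the errors $(u_t,v_t')$ be the rows of an independent copy of $\mathcal E$. Put $\gamma_{n,0}=0$ and $w_t=\lambda n^{-1/2}(I_m,0)z_t+v_t$.

Then $Y_n\to_dM_\lambda+\mathcal E$. The errors are Gaussian and $(d-1)$-dependent, so standard kernel estimators of $\Sigma$ are consistent. Thus $\mathrm{AR_C}\to_dT_\Sigma(M_\lambda+\mathcal E)$, and the portmanteau theorem gives $\mathrm{AsySz}_\alpha>\alpha$.

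**Proof of part (ii).** Write $\eta=\eta(\kappa)$ and $\theta=m\eta/q$.

For the lower bounds, use (A4) with $\vartheta=\pi/2$ and the function $\phi$ of Lemma 3.1(ii). The test is valid if $X=\theta\chi^2_{m+2}/m$ satisfies
$$C_\alpha E\big[X1\{X>1\}\big]\le\tfrac\alpha2E(1-X)_+.$$
This condition does not involve $q$. Since $EX\le3\theta$, it holds for all $m$ once $\theta$ is below a constant depending only on $\alpha$. For any fixed $\theta<1$ it holds for all large $m$, because $X\to\theta$ in $L^1$.

For the upper bounds, part (i) shows that every $\kappa<\kappa^*$ satisfies
$$\eta(m-2)\le q-1+\kappa^{3/2}.$$
There is an absolute constant $C_0$ with $\kappa^{3/2}\le\eta/2+C_0$ for all $\kappa\ge1$. Hence $\theta\le6(1+C_0)$ for $m\ge3$.

Next, with $s=\sqrt\kappa$,
$$\eta+3\sqrt\eta-(\kappa^{3/2}-1)=(s-1)^2(s^2-s+1)\ge0.$$
Therefore $\eta(m-3)\le q+3\sqrt\eta$, which can be written as
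$$\theta(1-3/m)\le1+3\sqrt{\theta/(mq)}.$$
Thus $\theta\le1+O(m^{-1/2})$ uniformly in $q$. Together with the lower bound, this proves (5). ∎

### A.6 Proof of Theorem 3.3

**Proof of part (i).** We may assume $\kappa>1$, since the right side of (6) is positive. Put $\varepsilon=(\kappa-1)/2$ and $L_j=\Gamma_j\Omega^{-1/2}O_1$. Lemma A.2(i) and $\sqrt\kappa-1\le\varepsilon$ give the first inequality below. The second uses $\Omega\succeq I$ and the symmetry of $\Gamma_j$:
$$\sum_jL_j'L_j\preceq\varepsilon^2I_m,\qquad\sum_jL_jL_j'\preceq\sum_j\Gamma_j\Gamma_j'=\sum_j\Gamma_j'\Gamma_j\preceq\varepsilon^2I_d.\tag{A5}$$

Let $D^+=(D'D)^{-1}D'$. Choose measurably a unit vector $a=(a_0,h')'$ that solves the $m$ homogeneous linear equations
$$a_0\Delta\zeta+h+D^+\sum_jh_jL_j\zeta=0.\tag{A6}$$
By Lemma A.2(ii),
$$\|b\|^2\le\Big\|(I-DD^+)\sum_jh_jL_j\zeta\Big\|^2\le\|h\|^2N,\qquad N=\sum_j\|(I-DD^+)L_j\zeta\|^2.$$
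So Lemma 3.1(i) applies with $\rho=\kappa N/q$. From now on, expectations are conditional on $D$. By Lemma A.1, it suffices to prove
$$E\big[\|h\|^2(\kappa N/q)^r\big]\le E\|h\|^2.\tag{A7}$$

*Length of the step.* Define
$$X_1=\|\Delta\zeta\|^2,\qquad X_2=\sum_j\|D^+L_j\zeta\|^2,\qquad\tau=EX_1=\operatorname{tr}(D'\Omega^{-1}D)^{-1}.$$
By (A5), $EX_2\le\varepsilon^2\operatorname{tr}(D'D)^{-1}\le\varepsilon^2\tau$. Equation (A6) implies
$$\|h\|\le|a_0|\sqrt{X_1}+\|h\|\sqrt{X_2},\qquad|a_0|\sqrt{X_1}\le\|h\|\big(1+\sqrt{X_2}\big).$$
Since $a_0^2+\|h\|^2=1$, it follows that
$$\frac{X_1}{X_1+2+2X_2}\le\|h\|^2\le\min(1,X_1+X_2).\tag{A8}$$
Nonnegative Gaussian quadratic forms satisfy $E[X_iX_j]\le3\,EX_i\,EX_j$. The Cauchy–Schwarz inequality then gives
$$E\|h\|^2\ge\frac{\tau^2}{E[X_1(X_1+2+2X_2)]}\ge\frac{\tau}{2+(3+6\varepsilon^2)\tau}.\tag{A9}$$

*Size of the shift.* The projection $I-DD^+$ has rank $q$. By (A5), the eigenvalues $\lambda_i$ of the quadratic form $N$ lie in $[0,\varepsilon^2]$ and sum to at most $q\varepsilon^2$.

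Let $\chi^2_2$ be independent of $N$. Each cumulant of $N+\lambda_i\chi^2_2$ is at most the corresponding cumulant of $\varepsilon^2\chi^2_{q+2}$. Moments are polynomials in the cumulants with positive coefficients, so by (A1),
$$EN^r\le E(N+\lambda_i\chi^2_2)^r\le\mu,\qquad\mu=\{\varepsilon^2(q+1+r)\}^r.$$
In an eigenbasis of $N$, we have $E[\zeta_i^2N^r]=E(N+\lambda_i\chi^2_2)^r$, and $E[\zeta_i\zeta_jN^r]=0$ for $i\ne j$. Hence $E[(X_1+X_2)N^r]\le(1+\varepsilon^2)\tau\mu$.

Combining this with (A8) and (A9),
$$\frac{E[\|h\|^2N^r]}{E\|h\|^2}\le\mu\min\{1,(1+\varepsilon^2)\tau\}\Big(\frac2\tau+3+6\varepsilon^2\Big)\le(5+8\varepsilon^2)\mu.$$
Condition (6) says that $9(\kappa/q)^r\mu\le1$. It also forces $\kappa\varepsilon^2<1$, so $\varepsilon^2<1/2$ and $5+8\varepsilon^2<9$. This proves (A7).

Finally, $r=O(\sqrt q)$, so the right side of (6) is bounded away from zero over $q\ge1$. This gives $\kappa_\alpha$.

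**Proof of part (ii).** Let $z_t\in\{-1,1\}^{m+1}$ have independent symmetric entries. Let $u_t,e_{1t},\dots,e_{mt}$ be independent standard normals, independent of $z_t$. With $\delta^2=16/(5m)$, set $\gamma_{n,0}=0$ and
$$w_{jt}=\lambda n^{-1/2}z_{jt}+\delta\,z_{m+1,t}\,z_{jt}\,u_t+e_{jt},\qquad j=1,\dots,m.$$

Given $z_t$, the errors have covariance matrix $\begin{pmatrix}1&v'\\v&I+vv'\end{pmatrix}$, where $\|v\|^2=16/5$. Its eigenvalues are $1/5$, $1$ and $5$. Since $E[z_tz_t']=I$, we obtain $\frac15I\preceq\Sigma\preceq5I$. Thus $\kappa(\Sigma)\le25$, and the blocks are symmetric as in Section 4.1.

In the limit, $\xi_1\sim N(0,I_m)$ and $V_2=(\delta\xi_1+\epsilon^*)'$, where $\epsilon^*\sim N(0,I_m)$ is independent of $\xi_1$. Both are independent of $\xi_2\sim N(0,1)$. Hence $k=\delta\|\xi_1\|^2+\xi_1'\epsilon^*$, and
$$\mathfrak b=\delta^2m(m-2)-m=\frac{11m-32}{5}>0\qquad\text{for }m\ge3.$$
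The sample second moment matrix of $\operatorname{vec}U_t$ is consistent for $\Sigma$. Lemma A.3 and the portmanteau theorem give $\mathrm{AsySz}_\alpha>\alpha$ for a sufficiently large fixed $\lambda$. ∎
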